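\documentclass[11pt,a4paper]{article}
\usepackage[top=25mm,bottom=35mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Conditioning limits of the transformation from the T-congruence Sylvester equation to the generalized Sylvester equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

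\begin{document}
\maketitle

\begin{abstract}
Satake et al.\ transformed the equation $AX+X^{\T}B=C$, with $A,B^{\T}\in\R^{m\times n}$, into a generalized Sylvester equation with operator $X\mapsto AX-B^{\T}XS^{\T}$. For rectangular coefficients there is freedom in choosing $S$, and we ask how well conditioned the best choice can be. Let $A$ have full rank, and let $\kappa\ge2$ bound a joint condition number of $A$ and the two operators $X\mapsto AX\pm X^{\T}B$. For square coefficients, the transformed operator has condition number at most $2\kappa^3$. For $n=m+1$ and for $n=m-1$, we construct examples with $\kappa=O(\sqrt m)$ in which every choice of $S$ gives a condition number exponential in $m$. Conversely, some choice always gives at most $\kappa^{O(\min\{m,\kappa^2\})}$. Hence the worst case over all dimensions lies between $\exp(c\kappa^2)$ and $\exp(c'\kappa^2\log\kappa)$ for large $\kappa$, where $c,c'>0$ are absolute constants.
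\end{abstract}

\section{Introduction}

This paper concerns the T-congruence Sylvester equation
\begin{equation}\label{eq:T}
AX+X^{\T}B=C
\end{equation}
for an unknown $X\in\R^{n\times m}$, with data $A\in\R^{m\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{m\times m}$. It arises in palindromic eigenvalue problems~\cite{BK}, and criteria for its solvability are given in~\cite{Wi,DD,DIPR}.

Oozawa et al.~\cite{OSMZ} reduced the square case to a Lyapunov equation. Satake et al.~\cite{Sa19} then removed the transpose for rectangular coefficients; see~\cite{Sa20} for the conjugate transpose. To state their result, put
\[
\cT_\pm(X):=AX\pm X^{\T}B,\qquad \cL_S(X):=AX-B^{\T}XS^{\T}.
\]

\begin{theorem}[\cite{Sa19}]\label{th:old}
Let the spectrum of $S\in\R^{m\times m}$ be reciprocal free, that is, $\lambda\lambda'\ne1$ for all eigenvalues $\lambda,\lambda'$ of $S$, equal or not.
\begin{enumerate}
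\item[(a)] If $m\ge n$ and $SA=B^{\T}$, then $\cG(Y):=Y-(SY)^{\T}$ is invertible and $\cG\cT_+=\cL_S$.
\item[(b)] If $m\le n$ and $S=B^{\T}D$ with $AD=I$, then $\cG(X):=X-DX^{\T}B$ is invertible and $\cT_+\cG=\cL_S$.
\end{enumerate}
\end{theorem}

We call such a matrix $S$ \emph{admissible}. Theorem~\ref{th:old} makes solvers for generalized Sylvester equations available for~\eqref{eq:T}, but its numerical value depends on the conditioning of $\cL_S$. In the square case the loss is polynomial. In the rectangular case, one might expect the freedom in $S$ to give at least as good a result.

We show that this expectation fails as soon as $m$ and $n$ differ by one. There are equations with condition number $O(\sqrt m)$ for which \emph{every} admissible $S$ makes the condition number of $\cL_S$ at least $2^{m/16}/36$ (Theorem~\ref{th:low}). We also show that these examples are nearly extremal. If $\kappa\ge2$ bounds the condition number in Definition~\ref{def:kappa}, then some admissible $S$ achieves $\kappa^{O(\min\{m,\kappa^2\})}$ (Theorem~\ref{th:up}). In particular, there is an upper bound that does not depend on $m$ or $n$. To our knowledge, neither kind of bound was known for these transformations.

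Choosing $S$ is a pole placement problem, and such problems are known to be badly conditioned in high dimension~\cite{MX}. Tsiamis et al.~\cite{TZ} proved bounds for learning to stabilize a system that are exponential in the controllability index, assuming lower bounds on the blocks of its staircase form. In our setting the poles only have to be reciprocal free, and controllability is not assumed. On the operator side, Apostol and Clancey~\cite{AC} studied the existence of generalized resolvents, which corresponds to finding a fixed complement to an analytic family of kernels. Treil and Wick~\cite{TW} obtained dimension-free bounds, exponential in a curvature potential, for complements that vary analytically over a disc. Our upper bound needs a complement that is both fixed and quantitatively controlled, on a set that may have many components and holes.

Section~2 introduces the condition number and some local facts on matrix pencils. Section~3 proves the two bounds, and Section~4 summarizes them.

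We write $\|\cdot\|$ for Euclidean and induced norms. Spaces of matrices on which operators act carry the Frobenius norm $\|\cdot\|_F$. For a linear map $\cL$ between spaces of dimensions $p$ and $q$, $\sigma(\cL)$ is its $\min\{p,q\}$th largest singular value, and $\cond(\cL):=\|\cL\|/\sigma(\cL)$. Real maps are extended to complex arguments, which preserves their singular values. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

\section{Preliminaries}

\begin{definition}\label{def:kappa}
The condition number of the pair $(A,B)$ is
\[
\kappa(A,B):=\frac{\max\{\|A\|,\|B\|\}}{\min\{\sigma(A),\,\sigma(\cT_+),\,\sigma(\cT_-)\}}\in[1,\infty].
\]
\end{definition}

The matrix $A$ is included because $S$ is formed from a one-sided inverse of $A$. Both signs are included because $\cL_S$ is unchanged when $(B,S)$ is replaced by $(-B,-S)$. Note that $\cond(\cT_+)\le2\kappa(A,B)$. If $m=n$ and $A$ is nonsingular, then $S=B^{\T}A^{-1}$ and $\cL_S(X)=\cT_+(A^{-1}\cT_-(X))$. After scaling so that $\max\{\|A\|,\|B\|\}=1$, we have $\sigma(\cL_S)\ge\kappa(A,B)^{-2}$ and $\|\cL_S\|\le1+\kappa(A,B)$. Thus
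\begin{equation}\label{eq:square}
\cond(\cL_S)\le2\kappa(A,B)^3\qquad(m=n).
\end{equation}

For $z,w\in\CC$, put
\[
\br z:=\sqrt{1+|z|^2},\qquad \chi(z,w):=\frac{|z-w|}{\br z\br w},\qquad \chi(z,\infty):=\frac1{\br z}.
\]
The chordal metric $\chi$ is the Euclidean distance on the Riemann sphere of diameter $1$. The area element of this sphere is $\br w^{-4}\,d^2w$, and a cap of chordal radius $\rho$ has area $\pi\rho^2$.

A \emph{normalized pencil} is $P(z)=P_0-zP_1$ with $P_0,P_1\in\R^{m\times(m+r)}$, $r\ge0$ and $\|P_0\|,\|P_1\|\le1$. We write
\[
s(z):=\sigma(P(z))/\br z,\qquad N(z):=\ker P(z)\subset\CC^{m+r},
\]
and $\Pi(z)$ denotes the orthogonal projector onto $N(z)$. It is smooth wherever $s>0$.

\begin{lemma}\label{le:local}
Let $P$ be a normalized pencil.
\begin{enumerate}
\item[(a)] We have $|s(z)-s(w)|\le2\chi(z,w)$. If $s(z),s(w)>0$, then $\|\Pi(z)-\Pi(w)\|\le2\chi(z,w)/s(w)$.
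\item[(b)] Let $0<\eps\le1/2$, $|a|\le1/\eps$ and $s(a)\ge\eps$. On the cap $\chi(z,a)\le\eps/4$ we have $s(z)\ge\eps/2$ and $\br z\le2/\eps$. There are holomorphic matrices $R$ and $U$ on this cap such that
\[
PR=I,\qquad \|R\|\le2/\eps,\qquad I-R(z)P(z)=U(z)U(a)^*.
\]
The columns of $U(z)$ form a basis of $N(z)$, and its singular values lie in $[1,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unit vectors $(1,z)/\br z$ and $(1,w)/\br w$ have an inner product of modulus $(1-\chi(z,w)^2)^{1/2}$. After the first is multiplied by a suitable $\theta$ with $|\theta|=1$, their distance is at most $\sqrt2\chi(z,w)$. Hence
\begin{equation}\label{eq:lip}
\bigl\|\theta P(z)/\br z-P(w)/\br w\bigr\|\le2\chi(z,w).
\end{equation}
This gives the bound on $s$. It also gives $\|(I-\Pi(w))\Pi(z)\|\le2\chi(z,w)/s(w)$, which proves (a) because the projectors have equal rank.

The first two bounds in (b) follow from (a) and the triangle inequality for $\chi(z,\infty)$. By~\eqref{eq:lip} and the Neumann series, $R(z):=P(a)^\dagger(P(z)P(a)^\dagger)^{-1}$ exists and has norm at most $2/(\eps\br z)$. Here $\dagger$ denotes the Moore--Penrose inverse. Let the columns of $U_0$ be an orthonormal basis of $N(a)$, and put $U:=(I-RP)U_0$. The range of $R(z)$ is $N(a)^\perp$, and~\eqref{eq:lip} gives $\|RPU_0\|\le1$. The remaining assertions follow.
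\end{proof}

\section{Main results}

The examples are constructed in Section~3.1. In Section~3.2 the upper bound is derived from a proposition on pencils, which is proved in Section~3.3.

\subsection{The lower bound}

Let $l\ge1$ be an integer, $k:=2l$, $m:=2k$ and $t\ge4$. Put
\[
q:=t^{1/k},\qquad \delta:=\frac{q-1}{t-1},\qquad h_j:=\sqrt{\frac{q^j-1}{t-1}}\quad(0\le j\le k).
\]
These are the weights of the $q$-oscillator~\cite{ArC}. They satisfy
\begin{equation}\label{eq:h}
0=h_0<h_1<\dots<h_k=1,\qquad h_j^2=qh_{j-1}^2+\delta,\qquad \delta\ge\frac{\log t}{kt}\ge\frac2{mt}.
\end{equation}
For $1\le p\le k$, define
\[
E_p:=[\,I_p\ \ 0\,],\quad H_p:=[\,0\ \ \diag(h_1,\dots,h_p)\,]\in\R^{p\times(p+1)},\qquad J_p:=H_pE_p^{\T},\qquad M_0:=J_k^{\T}/\sqrt2.
\]
Our examples are the block diagonal matrices
\begin{equation}\label{eq:ex}
A:=\begin{bmatrix}4E&0\\0&2I_k+M\end{bmatrix},\qquad
B^{\T}:=\begin{bmatrix}2E+H&0\\0&4I_k\end{bmatrix},
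\end{equation}
where
\[
(E,H,M):=\begin{cases}(E_k,\,H_k,\,M_0)&\text{for }n=m+1,\\ (E_{k-1}^{\T},\,H_{k-1}^{\T},\,M_0^{\T})&\text{for }n=m-1.\end{cases}
\]
Unless $S$ is exponentially large, the first block keeps an eigenvalue of $S$ in a certain disc. The second block makes $A-zB^{\T}$ exponentially close to rank deficient throughout that disc. The recurrence in~\eqref{eq:h} prevents these two effects from harming the original equation.

\begin{theorem}\label{th:low}
Let $m$ be a positive multiple of $4$, $n=m\pm1$ and $t\ge4$. The matrices~\eqref{eq:ex} satisfy $\cond(A)\le4$ and
\[
\kappa(A,B)\le16\sqrt{mt},
\]
whereas every admissible $S$ satisfies
\[
\cond(\cL_S)\ge\frac1{36}\Bigl(\frac t4\Bigr)^{m/32}.
\]
\end{theorem}

\begin{proof}
We begin with $\kappa(A,B)$. Clearly $\|A\|=\|B\|=4$ and $\sigma(A)\ge1$. By~\eqref{eq:h},
\[
H_pH_p^{\T}=qJ_p^{\T}J_p+\delta I.
\]
Since $J_kJ_k^{\T}\preceq H_kH_k^{\T}$, it follows that $M_0M_0^{\T}-q^{-1}M_0^{\T}M_0\succeq-(\delta/2)I$. The map $Y\mapsto H_pY-E_pYM_0^{\T}$ has the matrix $K_p:=I_k\otimes H_p-M_0\otimes E_p$. With $K_p':=q^{1/2}I_k\otimes J_p-q^{-1/2}M_0\otimes I_p$, expansion gives
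\begin{equation}\label{eq:comm}
K_pK_p^{\T}=K_p'^{\,\T}K_p'+\delta I+(M_0M_0^{\T}-q^{-1}M_0^{\T}M_0)\otimes I_p\succeq\frac\delta2I\succeq\frac1{mt}I.
\end{equation}
The map $\mathcal R(Y):=HY-EYM^{\T}$ has the matrix $K_k$ if $n=m+1$ and $K_{k-1}^{\T}$ if $n=m-1$. Hence $\sigma(\mathcal R)\ge(mt)^{-1/2}$ in both cases.

Partition $X$ conformally with~\eqref{eq:ex}. Then $\cT_\pm$ is an orthogonal direct sum of three maps. Two of them are
\[
X_{11}\mapsto4EX_{11}\pm X_{11}^{\T}(2E+H)^{\T},\qquad X_{22}\mapsto(2I+M)X_{22}\pm4X_{22}^{\T},
\]
and each has $\sigma\ge4-3=1$. With $Y:=X_{12}$ and $Y':=\pm X_{21}^{\T}$, the third is, up to an isometry of its target,
\[
(Y,Y')\mapsto\bigl(4EY+4Y',\ (2E+H)Y+Y'(2I+M^{\T})\bigr).
\]
It is obtained by applying, in order,
\[
(Y,Y')\mapsto(Y,Y'+EY),\quad (Y,Y')\mapsto(4Y',\mathcal R(Y)),\quad (Y,Y')\mapsto\bigl(Y,Y'+\tfrac14Y(2I+M^{\T})\bigr).
\]
The first and last of these have inverses of norm at most $2$. The three summands of $\cT_\pm$ are all surjective if $n=m+1$, and all injective if $n=m-1$. Therefore $\sigma(\cT_\pm)\ge\frac14(mt)^{-1/2}$, which proves the bound on $\kappa(A,B)$.

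Next we put the two cases in a common form. Let $(\hat A,\hat B)$ be the pair~\eqref{eq:ex} with $n=m+1$. Consider
\begin{equation}\label{eq:LW}
\cL(X):=AXV_1-B^{\T}XV_2,\qquad
(V_1,V_2):=\begin{cases}\bigl((\hat AW)^{\T},(\hat B^{\T}W)^{\T}\bigr)&\text{for }n=m+1,\\ (\hat AW,\hat B^{\T}W)&\text{for }n=m-1,\end{cases}
\end{equation}
where $0\ne W\in\R^{(m+1)\times m}$. Estimating separately the first $k$ entries of $w$, its entry $k+1$, and its last $k$ entries gives
\begin{equation}\label{eq:w}
\|w\|\le\tfrac34\|\hat Aw\|+\tfrac54\|\hat B^{\T}w\|\qquad(w\in\R^{m+1}).
\end{equation}
Every $\cL_S$ with admissible $S$ has the form~\eqref{eq:LW}. For $n=m+1$, take $W=D$. For $n=m-1$, the identity $H_{k-1}E_k=E_{k-1}H_k$ gives $B\hat A=A^{\T}\hat B^{\T}$. By~\eqref{eq:w} and a dimension count, the columns of $\left[\begin{smallmatrix}\hat A\\ \hat B^{\T}\end{smallmatrix}\right]$ span $\ker[\,B\ \ {-A^{\T}}]$. This kernel contains the columns of $\left[\begin{smallmatrix}I\\ S^{\T}\end{smallmatrix}\right]$.

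The $(1,1)$ and $(m,n)$ entries of $A$ and $B^{\T}$ show that $\|4V_1-2V_2\|\le\|\cL\|$ and $\|2V_1-4V_2\|\le\|\cL\|$. Thus $\|V_1\|,\|V_2\|\le\|\cL\|/2$, and~\eqref{eq:w} yields
\begin{equation}\label{eq:normL}
\|W\|\le\|\cL\|.
\end{equation}

It remains to bound $\sigma(\cL)$. Define $\rho\in(0,1]$ by $\rho^{2l}=2^{-l/2}h_1\cdots h_k$, so that
\[
\omega:=\prod_{j=1}^l\frac{h_j}\rho=\prod_{j=l+1}^k\frac{\sqrt2\rho}{h_j}.
\]
Since $h_j^2\le q^{-l}h_{j+l}^2$, multiplying the two expressions gives $\omega^2\le2^{l/2}t^{-l/4}$, that is, $\omega\le(4/t)^{m/32}$. We prove $\cond(\cL)\ge1/(36\omega)$, and may assume $\omega\le1/4$.

Choose a real unit vector $f$ with $f^{\T}W=0$, and put
\[
x(\zeta):=\Bigl(1,\frac\zeta{h_1},\dots,\frac{\zeta^k}{h_1\cdots h_k},0,\dots,0\Bigr)^{\T}\in\CC^{m+1}.
\]
There is a point $\zeta$ with
\begin{equation}\label{eq:angle}
|\zeta|\le\rho,\qquad |f^{\T}x(\zeta)|\le\omega\|x(\zeta)\|.
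\end{equation}
Indeed, this is clear if the polynomial $f^{\T}x(\zeta)$ has a zero in the disc. Otherwise, the minimum modulus principle gives a point with $|\zeta|=\rho$ and $|f^{\T}x(\zeta)|\le|f^{\T}x(0)|\le1$. At that point, entry $l+1$ of $x(\zeta)$ has modulus $1/\omega$.

Fix this $\zeta$, and put $\mu:=(2+\zeta)/4$ and $Z:=\hat B^{\T}-\mu\hat A$. Then $Zx(\zeta)=0$ and $\|Z\|\le7$. Let the columns of $W_0$ be a real orthonormal basis of $f^\perp$. Applying the square matrix $ZW_0$ to $W_0^{\T}x(\zeta)$ and using~\eqref{eq:angle}, we get $\sigma(ZW_0)\le7\omega/\sqrt{1-\omega^2}\le8\omega$. Since $W=W_0W_0^{\T}W$,
\begin{equation}\label{eq:right}
\sigma(V_2-\mu V_1)=\sigma(ZW)\le8\omega\|W\|.
\end{equation}
The second diagonal block of $A-\mu B^{\T}$ is $M-\zeta I$. If $\zeta=0$, it is singular. Otherwise the $(k,l+1)$ entry of $(\zeta I-M_0)^{-1}$ has modulus
\[
2^{-(l-1)/2}h_{l+1}\cdots h_{k-1}|\zeta|^{-l}\ge1/\omega.
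\]
Thus $\sigma(A-\mu B^{\T})\le\sigma(M-\zeta I)\le\omega$. Now write
\[
\cL(X)=(A-\mu B^{\T})XV_1-B^{\T}X(V_2-\mu V_1).
\]
For $n=m-1$, choose unit vectors with $\|(A-\mu B^{\T})u\|\le\omega$ and $\|v^{\T}(V_2-\mu V_1)\|\le8\omega\|W\|$, and evaluate at $X=uv^{\T}$. For $n=m+1$, do the same with the adjoint of $\cL$. In either case,
\[
\sigma(\cL)\le\omega\|V_1\|+8\omega\|B\|\|W\|\le36\omega\|W\|.
\]
Together with~\eqref{eq:normL}, this proves the theorem.
\end{proof}

Taking $t=16$ gives $\kappa(A,B)\le64\sqrt m$ and $\cond(\cL_S)\ge2^{m/16}/36$. Admissible matrices do exist for these examples, by Theorem~\ref{th:up} below.

The proof covers every operator~\eqref{eq:LW}, so the normalization $AD=I$ is not the cause of the loss. For $n=m+1$, these operators arise from the substitutions $X=\tilde X(AW)^{\T}-W\tilde X^{\T}B$. For $n=m-1$, they arise by applying $Y\mapsto YV_1-Y^{\T}V_2$ to~\eqref{eq:T}, with any square $V_1,V_2$, not both zero, such that $BV_1=A^{\T}V_2$. In particular, using orthonormal bases does not help.

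\subsection{The upper bound}

The next theorem controls both the transformed operator and the transformation itself.

\begin{theorem}\label{th:up}
Let $A,B^{\T}\in\R^{m\times n}$, and let $\kappa(A,B)\le\kappa$ with $2\le\kappa<\infty$. Then there is an admissible $S$, together with a matrix $D$ when $m\le n$, such that the operators in Theorem~\ref{th:old} satisfy
\[
\max\bigl\{\cond(\cL_S),\,\|\cG\|,\,\|\cG^{-1}\|\bigr\}\le\kappa^{O(\min\{m,\kappa^2\})}.
\]
\end{theorem}

Its proof rests on the following statement.

\begin{proposition}\label{pr:poles}
Let $P$ be a normalized pencil with $m\ge1$ rows, and let $0<\eps\le1/2$. Suppose that
\[
\Sigma:=\{z\in\CC:\ |z|\le1/\eps,\ s(z)\ge2\eps\}
\]
contains $0$. Then there is a real matrix $D$ with $P_0D=I$ such that $I-zP_1D$ is invertible on $\Sigma$ and
\[
\|D\|+\sup_{z\in\Sigma}\|(I-zP_1D)^{-1}\|\le\eps^{-O(\min\{m,\eps^{-2}\})}.
\]
\end{proposition}

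\begin{proof}[Proof of Theorem~\ref{th:up}]
Scale so that $\max\{\|A\|,\|B\|\}=1$. We first find a normalized pencil with $m$ rows such that
\begin{equation}\label{eq:recip}
s(0)\ge\frac1{3\kappa},\qquad s(z)+s(1/z)\ge\frac1{3\kappa}\quad(z\ne0).
\end{equation}

For $m\le n$, take $(P_0,P_1):=(A,B^{\T})$. The first inequality is clear. Choose unit vectors with $\|(A^{\T}-zB)u\|=\br zs(z)$ and $\|(zA^{\T}-B)v\|=\br zs(1/z)$. The adjoint of $\cT_\pm$ is $Y\mapsto A^{\T}Y\pm BY^{\T}$, and it maps $Y_\pm:=uv^{\T}\mp zvu^{\T}$ to
\[
(A^{\T}-zB)uv^{\T}\mp(zA^{\T}-B)vu^{\T}.
\]
Since $\|Y_+\|_F^2+\|Y_-\|_F^2=2\br z^2$, one of the signs gives $s(z)+s(1/z)\ge1/\kappa$.

For $m>n$, let the columns of $Z=\left[\begin{smallmatrix}P_0\\P_1\end{smallmatrix}\right]\in\R^{2m\times(2m-n)}$ be an orthonormal basis of $\ker[\,B\ \ {-A^{\T}}]$. We use the coupled system associated with~\eqref{eq:T}, as in~\cite{Wi,DD}. The identities
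\[
\cT_\pm(X\pm Y^{\T})=(AX+YB)\pm(B^{\T}X+YA^{\T})^{\T}
\]
and the parallelogram law give
\begin{equation}\label{eq:full}
\|AXP_0-B^{\T}XP_1\|_F^2=\min_Y\bigl(\|AX+YB\|_F^2+\|B^{\T}X+YA^{\T}\|_F^2\bigr)\ge\kappa^{-2}\|X\|_F^2.
\end{equation}
Choose a unit vector $u$ with $\|u^{\T}P(z)\|=\br zs(z)$. By the definition of $Z$, there is $x\in\CC^n$ with
\[
B^{\T}x=u/\br z+e_1,\qquad Ax=zu/\br z+e_2,\qquad \|e_1\|^2+\|e_2\|^2=s(z)^2.
\]
Hence $\sqrt2\|x\|\ge1-s(z)$. If $z=0$, then $\|x\|\le\kappa\|Ax\|\le\kappa s(0)$. If $z\ne0$, choose a unit vector $v$ with $\|v^{\T}(zP_0-P_1)\|=\br zs(1/z)$. Then~\eqref{eq:full} with $X=xv^{\T}$ gives $\|x\|\le\kappa(s(z)+s(1/z))$. Since $1+\sqrt2\kappa\le3\kappa$, we obtain~\eqref{eq:recip}.

Now apply Proposition~\ref{pr:poles} with $\eps:=1/(24\kappa)$, and put $S_0:=P_1D$. Let $\beta=\kappa^{O(\min\{m,\kappa^2\})}$ be the resulting bound. By~\eqref{eq:recip} and Lemma~\ref{le:local}(a), the set
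\[
\Sigma':=\{z:\ |z|\le1/(2\eps),\ s(z)\ge4\eps\}
\]
contains the disc $|z|\le2\eps$, and it contains $z$ or $1/z$ for every $z\ne0$. Take a square grid of side $\eps/2$ in $\CC$, and let $\Omega'$ be the union of the closed squares that meet $\Sigma'$. Then $\Sigma'\subset\operatorname{int}\Omega'$ and $\Omega'\subset\Sigma$. If $z\notin\operatorname{int}\Omega'$, then $|z|>2\eps$ and $1/z\in\Sigma$, so that $\|(zI-S_0)^{-1}\|\le\beta/\eps$. In particular, the spectrum of $S_0$ lies in $\operatorname{int}\Omega'$. Therefore
\[
(I-S_0\otimes S_0)^{-1}=\frac1{2\pi i}\oint_{\partial\Omega'}(zI-S_0)^{-1}\otimes(I-zS_0)^{-1}\,dz.
\]
To check this formula, multiply the integrand by $I-S_0\otimes S_0=(zI-S_0)\otimes S_0+I\otimes(I-zS_0)$. The contour has length $O(\eps^{-3})$.

Put $S:=S_0$ if $m\le n$. If $m>n$, put $S:=S_0^{\T}$; then $BP_0=A^{\T}P_1$ gives $SA=B^{\T}$. In both cases $\cS(Y):=Y-SYS^{\T}$ is invertible with $\|\cS^{-1}\|\lesssim\beta^2\eps^{-4}$. Thus $S$ is admissible, and $\|\cL_S\|\le1+\beta$. Moreover, $\cL_S(DY)=\cS(Y)$ if $m\le n$, and $\cL_S(X)=\cS(AX)$ if $m>n$. This proves the bound on $\cond(\cL_S)$.

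Finally, write $\cG=I-\cK$, so that $\|\cK\|\le\beta$ and $\cG^{-1}=(I+\cK)(I-\cK^2)^{-1}$. If $m>n$, then $I-\cK^2=\cS$. If $m\le n$, then $\cK^2(X)=DB^{\T}XS^{\T}$ and
\[
(I-\cK^2)^{-1}(X)=X+D\,\cS^{-1}(B^{\T}XS^{\T}).
\]
The bounds on $\cG$ and $\cG^{-1}$ follow.
\end{proof}

Inequality~\eqref{eq:full} also shows where the loss comes from when $m>n$. Every solution of~\eqref{eq:T} satisfies
\[
AXP_0-B^{\T}XP_1=CP_0-C^{\T}P_1,
\]
a generalized Sylvester equation with $2m-n$ columns and condition number at most $\sqrt2\kappa$. For the examples of Theorem~\ref{th:low} with $n=m-1$, the exponential loss is therefore caused by keeping $m$ columns instead of $m+1$.

To compare the two theorems, let $\Phi(m,\kappa)$ be the supremum of $\inf_S\cond(\cL_S)$ over all pairs such that $A$ has at most $m$ rows and $\kappa(A,B)\le\kappa$. The infimum is over admissible $S$.

\begin{corollary}\label{co:main}
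There are absolute constants $c,c',\kappa_0>0$ such that, for $\kappa\ge\kappa_0$,
\begin{align*}
\kappa^{cm}&\le\Phi(m,\kappa)\le\kappa^{c'm}&&\text{if }4\le m\le\kappa,\\
e^{c\kappa^2}&\le\Phi(m,\kappa)\le e^{c'\kappa^2\log\kappa}&&\text{if }m\ge\kappa^2.
\end{align*}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:up}. For the first lower bound, use Theorem~\ref{th:low} with $m':=4\lfloor m/4\rfloor\ge m/2$ rows and $t:=\kappa^2/(256m')$. This gives $\Phi(m,\kappa)\ge\frac1{36}(\kappa/1024)^{m/64}$. For the second, use $m':=4\lfloor\kappa^2/2^{14}\rfloor$ rows and $t:=16$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:poles}}

We obtain $D$ by adding $r$ rows to $P$. These rows are first constructed as polynomials whose degree does not depend on the size of $P$, and the degree is then reduced to zero.

Fix $0<\eps\le1/2$ and a set $\Sigma$ with $0\in\Sigma\subset\{|z|\le1/\eps\}$. For $0<\gamma\le1$, a \emph{$\gamma$-completion} of $P$ is an $r\times(m+r)$ matrix polynomial $Q$ with real coefficients such that
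\[
\|Q(z)\|\le1\quad(|z|\le1/\eps),\qquad \|Q(z)x\|\ge\gamma\|x\|\quad(z\in\Sigma,\ x\in N(z)).
\]

\begin{lemma}\label{le:poly}
Let $m,r\ge1$ and $s\ge\eps$ on $\Sigma$. Then $P$ has a $\gamma$-completion of degree $O(\eps^{-2})$ with $1/\gamma\le\eps^{-O(\eps^{-2})}$.
\end{lemma}

\begin{proof}
Enlarge $\Sigma$ to $\{z:|z|\le1/\eps,\ s(z)\ge\eps\}$, which is invariant under conjugation. We call a matrix function $F$ \emph{real} if $F(\bar z)=\overline{F(z)}$.

\emph{Step 1: a basis of $N(z)$ on a grid.} Project the surface of a concentric cube radially onto the Riemann sphere, so that the face centers go to $0,\infty,\pm1,\pm i$. This map is bi-Lipschitz with absolute constants. Divide each face into $\nu\times\nu$ squares, where $\nu\asymp1/\eps$ is odd and so large that their images, called \emph{cells}, have chordal diameter at most $\eps/8$. The real axis contains no vertex and crosses edges only at their midpoints.

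Call a closed cell \emph{marked} if it meets $\Sigma$. Let $\Omega$ be the union of the marked cells and $\Gamma$ the union of their boundaries. Each marked cell $\Delta$, together with its $\eps/8$-neighborhood, lies in a cap from Lemma~\ref{le:local}(b). Denote the corresponding matrices by $R_\Delta$ and $U_\Delta$.

There is a real, compactly supported function $F:\CC\to\CC^{r\times(m+r)}$ such that
\begin{equation}\label{eq:F}
\|F\|\le1,\qquad \|F(z)-F(w)\|\lesssim\chi(z,w)/\eps,\qquad F^*F=\Pi\ \text{ on }\Gamma.
\end{equation}
To construct it, choose orthonormal bases of $N(z)$ at the vertices of $\Gamma$ in the upper half-plane. Choose real orthonormal bases at the points where $\Gamma$ crosses the real axis. Parametrize each edge or half-edge between these points by $\lambda\in[0,1]$, with constant speed on the cube. Its length is $\asymp\eps$, so Lemma~\ref{le:local} gives $\|\dot\Pi\|\lesssim1$.

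Kato's equation $\dot V=(\dot\Pi\Pi-\Pi\dot\Pi)V$ transports the initial basis through orthonormal bases of $N(z)$~\cite[Chapter~II]{Ka}. Replace $V(\lambda)$ by $V(\lambda)e^{i\lambda\Xi}$, with a Hermitian $\Xi$ of norm at most $\pi$, so that it ends at the prescribed basis. Put $F:=V^*$, and extend it to the rest of $\Gamma$ by conjugation. Set $F:=0$ at all other vertices, and interpolate linearly on all other edges. In a square with center $o$, put $F(o+\lambda(p-o)):=\lambda F(p)$ for boundary points $p$. This gives~\eqref{eq:F}. Since $\Omega$ has distance at least $\eps/2$ from $\infty$, the function $F$ vanishes near $\infty$.

\emph{Step 2: rational approximation.} We discretize the Cauchy--Pompeiu formula
\[
F(z)=\frac1\pi\int_{\CC}\frac{\bar\partial F(w)}{z-w}\,d^2w,
\]
as in classical rational approximation~\cite{Ga}. Divide each square into $L\times L$ smaller squares, where $L$ is even, and put $h:=\eps/L$. Let $\xi(w)$ be the center of the small cell containing $w$. No center equals $\infty$. With $b_\xi(z):=(z-\xi)/(1+\bar\xi z)$, define
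\[
F_1(z):=\frac1\pi\int_{\CC}\left(1-\frac{b_{\xi(w)}(w)^2}{b_{\xi(w)}(z)^2}\right)\frac{\bar\partial F(w)}{z-w}\,d^2w.
\]
The singularity at $z=w$ cancels. Hence $F_1$ is a real rational function that vanishes at $\infty$, and its only poles are at the centers and have order at most $2$.

Every point of $\Gamma$ has distance $\gtrsim h$ from every center. Let $\Gamma'$ be the chordal $\tau\eps$-neighborhood of $\Gamma$, where $0<\tau\le1/8$ is so small, depending only on $L$, that this lower bound is at most halved on $\Gamma'$. The constants in the following estimates do not depend on $L$. Since $|b_\xi(z)|=\chi(z,\xi)/(1-\chi(z,\xi)^2)^{1/2}$, we have
\[
\left|\frac{b_{\xi(w)}(w)}{b_{\xi(w)}(z)}\right|^2\lesssim g(\chi(z,w))\quad(z\in\Gamma'),\qquad g(\rho):=\frac{h^2}{(h+\rho)^2}.
\]
Furthermore, $\|\bar\partial F(w)\|\lesssim\eps^{-1}\br w^{-2}$ almost everywhere, and
\[
\frac{\br w^2}{|z-w|}=\frac{\chi(z,\infty)}{\chi(z,w)\chi(w,\infty)}\le\frac1{\chi(z,w)}+\frac1{\chi(w,\infty)}.
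\]
As $g$ is decreasing, $g(\rho)/\rho'\le g(\rho)/\rho+g(\rho')/\rho'$. Integration over the sphere therefore gives
\[
\|F(z)-F_1(z)\|\lesssim\frac1\eps\int_0^1g(\rho)\,d\rho\le\frac1L\qquad(z\in\Gamma').
\]
Fix the absolute constant $L$ so that this error is at most $1/4$. By~\eqref{eq:F} and Lemma~\ref{le:local}(a), we can then fix the absolute constant $\tau$ so that $\|F(z)x\|\ge\frac34\|x\|$ for $z\in\Gamma'$ and $x\in N(z)$. Thus
\begin{equation}\label{eq:F1}
\|F_1(z)\|\le2,\qquad \|F_1(z)x\|\ge\tfrac12\|x\|\qquad(z\in\Gamma',\ x\in N(z)).
\end{equation}
Let $d(z):=\prod_\xi\bigl((z-\xi)/\br\xi\bigr)^2$, where the product is over all centers. This real polynomial has degree $K\asymp\eps^{-2}$, and
\begin{equation}\label{eq:d}
|d(z)|\le\br z^K\quad(z\in\CC),\qquad 1/|d(z)|\le\eps^{-O(K)}\quad(z\in\Gamma').
\end{equation}
The matrix $Q_1:=dF_1$ is a real polynomial of degree at most $K$.

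\emph{Step 3: removal of zeros.} Put $\varrho:=4/\eps$. For each marked cell $\Delta$, the function $\det(Q_1U_\Delta)$ has finitely many zeros in $\Delta$, and none of them lies in $\Gamma'$. Given such a zero $a$, choose a unit vector $y$ with $y^*(Q_1U_\Delta)(a)=0$. Multiply on the left by the inverse Blaschke--Potapov factor~\cite{Po}
\[
I-yy^*+\frac{\varrho^2-\bar az}{\varrho(z-a)}\,yy^*.
\]
The product is holomorphic on $\Delta$, and the order of the zero of its determinant drops by one. No zero is created in any marked cell. After finitely many repetitions, the product $\Psi$ of these factors has the following properties:
\begin{enumerate}
\item[(i)] Its poles lie in $\Omega\setminus\Gamma'$. It is unitary for $|z|=\varrho$, and $\|\Psi\|\le1$ for $|z|\ge\varrho$. Its inverse is holomorphic with $\|\Psi^{-1}\|\le1$ for $|z|\le\varrho$.
\item[(ii)] The matrix $\Psi Q_1U_\Delta$ is holomorphic and invertible on each marked cell $\Delta$.
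\end{enumerate}
Multiply by a constant unitary matrix so that $\Psi(\varrho)=I$. Property (ii) does not depend on the choice of the holomorphic basis $U_\Delta$, so $\tilde\Psi(z):=\overline{\Psi(\bar z)}$ has the same properties. Thus $\tilde\Psi\Psi^{-1}$ and its inverse are holomorphic for $|z|\le\varrho$ and unitary on the circle. By the maximum principle, $\tilde\Psi\Psi^{-1}$ is unitary throughout the disc. It is therefore constant and equal to $I$, so $\Psi$ is real.

Let $Y_\Delta$ be the sum of the principal parts of $\Psi Q_1R_\Delta$ at its poles in $\Delta$, and put
\[
Y:=\sum_{\Delta\text{ marked}}Y_\Delta,\qquad Q:=\Psi Q_1-YP.
\]
On $\Delta$ we have $Q=\Psi Q_1(I-R_\Delta P)+(\Psi Q_1R_\Delta-Y)P$. Both terms are holomorphic there, the first by (ii) and Lemma~\ref{le:local}(b). Hence $Q$ has no finite pole, and its growth at $\infty$ shows that it is a polynomial of degree at most $K$. Replacing $Y(z)$ by $\frac12(Y(z)+\overline{Y(\bar z)})$ makes this polynomial real and preserves the identity $QU_\Delta=\Psi Q_1U_\Delta$.

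The holomorphic matrix $U_\Delta(QU_\Delta)^{-1}$ is the inverse of $Q(z):N(z)\to\CC^r$. On $\partial\Delta$ its norm is at most $2/|d|$, by (i) and~\eqref{eq:F1}. The maximum principle and~\eqref{eq:d} give
\begin{equation}\label{eq:Qlow}
\|x\|\le\eps^{-O(K)}\|Q(z)x\|\qquad(z\in\Omega,\ x\in N(z)).
\end{equation}

\emph{Step 4: the size of $Q$.} The number of factors in $\Psi$ may grow with $r$, so we cannot estimate them one at a time. Instead, define
\[
u(z):=\begin{cases}\log\|Q(z)\Pi(z)\|&(z\in\Omega),\\ \log\|d(z)\Psi(z)\|&(z\notin\Omega).\end{cases}
\]
This function is locally bounded above. By~\eqref{eq:F1}, the two expressions differ by at most $\log2$ on $\Gamma'$.

Let $|z_0|\le\varrho$, and let $\mathcal D$ be the closed Euclidean disc with center $z_0$ and radius $\tau\eps\br{z_0}^2/10$. This radius is at most $\br{z_0}/16$. Hence $\mathcal D\subset\{|z|\le2\varrho\}$, we have $\frac12\le\br z/\br{z_0}\le2$ on $\mathcal D$, and the chordal diameter of $\mathcal D$ is less than $\tau\eps$. Consequently, $\mathcal D$ lies in $\Gamma'$, or outside $\Omega$, or inside one marked cell $\Delta$. In each case $u$ differs on $\mathcal D$ by at most $\log2$ from a subharmonic function. That function is $\log\|d\Psi\|$ in the first two cases and $\log\|QU_\Delta\|$ in the third.

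The Laplacian of $\phi(z):=\log(1+|z|^2)$ is $4\br z^{-4}$. Its mean over $\partial\mathcal D$ is therefore at least $\phi(z_0)+(\tau\eps)^2/1600$. Put $K':=3200/(\tau\eps)^2$. The mean value inequality gives a point $z\in\partial\mathcal D$ with
\[
(u+K'\phi)(z)\ge(u+K'\phi)(z_0)+2-2\log2.
\]
Since $2-2\log2>0$, the supremum of $u+K'\phi$ over $|z|\le2\varrho$ equals its supremum over $\varrho\le|z|\le2\varrho$. On this annulus $u\le K\log\br{2\varrho}$, by (i) and~\eqref{eq:d}. As $\phi\ge0$ and $K'\asymp K$, we conclude that $u\lesssim K\log(1/\eps)$ on $\Omega$. Hence
\begin{equation}\label{eq:Psi}
\|\Psi Q_1\|\le2\|d\Psi\|\le\eps^{-O(K)}\qquad\text{on }\Gamma.
\end{equation}

Outside $\Delta$, the function $Y_\Delta$ is the Cauchy integral of $\Psi Q_1R_\Delta$ over $\partial\Delta$, up to sign. There are $O(\eps^{-2})$ marked cells. Each lies in $|z|\le\varrho/2$ and has Euclidean perimeter $O(1/\eps)$. So~\eqref{eq:Psi} gives $\|Y\|\le\eps^{-O(K)}$ on $|z|=\varrho$. The polynomial $Q_1$ is bounded by $2(2/\eps)^K$ on $\Gamma'$, which contains a Euclidean disc of radius $\tau\eps$. Cauchy's estimates therefore give $\|Q_1\|\le\eps^{-O(K)}$ on $|z|=\varrho$ as well. Thus $\|Q\|\le\eps^{-O(K)}$ for $|z|\le\varrho$. By~\eqref{eq:Qlow}, a scalar multiple of $Q$ is the required completion.
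\end{proof}

The next lemma is one step of the staircase reduction~\cite{VD}, in which weakly coupled columns are set aside. For a pencil with no rows we put $s:=\infty$.

\begin{lemma}\label{le:stair}
Let $m,r\ge1$, $s\ge\eps$ on $\Sigma$, and $0<\eta\le\eps/2$. There is a normalized pencil $P'$, either square or with fewer than $m$ rows, whose function $s'$ satisfies $s'\ge s-\eta$ and which has the following property. If $P'$ has a $\gamma$-completion of degree at most $j$, then $P$ has an $\eta^5\gamma$-completion of degree at most $\max\{j-1,0\}$.
\end{lemma}

\begin{proof}
Since $0\in\Sigma$, we have $\sigma(P_0)\ge\eps$. Take a singular value decomposition of $P_1$ restricted to $\ker P_0$. In suitable real orthonormal coordinates $x=(x_0,x_1,x_2)$,
\[
P_0=[\,0\ \ 0\ \ A_2\,],\qquad P_1=[\,B_0\ \ B_1\ \ B_2\,],
\]
where $A_2$ is square, $\|A_2^{-1}\|\le1/\eps$, $\|B_0\|\le\eta$ and $\|B_1x_1\|\ge\eta\|x_1\|$. Either of the first two blocks may be empty. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the range of $B_1$, and put
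\[
P'(z):=V^{\T}(A_2-zB_2).
\]
This pencil is square if $B_1$ is empty, and has fewer than $m$ rows otherwise. Since $V^{\T}P(z)=[\,-zV^{\T}B_0\ \ 0\ \ P'(z)\,]$, we have $s'\ge s-\eta$.

Let $Q'$ be the given completion of $P'$. For $\tilde x=(x_1,x_2)$, define
\[
\tilde P(z):=[\,-zB_1\ \ A_2-zB_2\,],\qquad
\tilde Q(z)\tilde x:=Q'(0)A_2^{-1}(B_1x_1+B_2x_2)+\frac{Q'(z)-Q'(0)}z\,x_2.
\]
The polynomial $\tilde Q$ has the required degree, and $\|\tilde Q\|\le1/\eps+2\eps\le1/\eta$ for $|z|\le1/\eps$.

Let $z\in\Sigma$ and $\tilde P(z)\tilde x=0$, and put $y:=A_2^{-1}(B_1x_1+B_2x_2)$. Then
\[
x_2=zy,\qquad B_1x_1=(A_2-zB_2)y,\qquad \tilde Q(z)\tilde x=Q'(z)y.
\]
Thus $P'(z)y=0$ and
\begin{equation}\label{eq:tilde}
\|\tilde x\|\le\frac3{\eta^2}\|y\|\le\frac3{\eta^2\gamma}\|\tilde Q(z)\tilde x\|.
\end{equation}

Now put $Q:=\diag(I,\tilde Q)$, and let $x=(x_0,\tilde x)\in N(z)$ be arbitrary. Then $\tilde P(z)\tilde x=zB_0x_0$ and $\sigma(\tilde P(z))\ge(\eps-\eta)\br z\ge\eta\br z$. Hence $\tilde x$ has distance at most $\|x_0\|$ from $\ker\tilde P(z)$. Applying~\eqref{eq:tilde} to the nearest point of this kernel gives
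\[
\|x\|\le2\|x_0\|+\frac3{\eta^2\gamma}\Bigl(\|\tilde Q(z)\tilde x\|+\frac{\|x_0\|}\eta\Bigr)\le\frac4{\eta^3\gamma}\|Q(z)x\|.
\]
Since $\eta\le1/4$, the polynomial $\eta Q$ is an $\eta^5\gamma$-completion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:poles}]
Let the integer $K\asymp\eps^{-2}$ bound the degree in Lemma~\ref{le:poly}, and put $\eta:=\eps/(2K)$. Apply Lemma~\ref{le:stair} up to $K$ times, stopping if the pencil is square or has no rows. All pencils obtained satisfy $s\ge2\eps-K\eta\ge\eps$ on $\Sigma$. The number of steps is at most $\min\{m,K\}$.

If the last pencil is square or has no rows, then the empty matrix or the identity, respectively, is a constant $1$-completion of it. Otherwise exactly $K$ steps were taken, so $m>K$, and we apply Lemma~\ref{le:poly} to the last pencil. In either case, going back through the steps gives a constant $\gamma$-completion $Q$ of $P$ with
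\[
1/\gamma\le\eps^{-O(\min\{m,\eps^{-2}\})}.
\]

Let $z\in\Sigma$ and $Qx=0$. Write $x=x'+x''$ with $x'\in N(z)$ and $x''\perp N(z)$. Then $\|x''\|\le\|P(z)x\|/\eps$ and $\gamma\|x'\|\le\|Qx'\|=\|Qx''\|\le\|x''\|$. Hence
\begin{equation}\label{eq:final}
\|x\|\le\frac2{\gamma\eps}\|P(z)x\|.
\end{equation}
Since $\dim\ker Q\ge m$, the case $z=0$ shows that $P_0$ maps the real kernel of $Q$ bijectively onto $\R^m$. Its inverse $D$ has norm at most $2/(\gamma\eps)$. Finally, $\|Dv\|\ge\|v\|$ and $P(z)D=I-zP_1D$, so~\eqref{eq:final} with $x=Dv$ gives the same bound for $(I-zP_1D)^{-1}$.
\end{proof}

\section{Conclusion}

Table~\ref{tab} collects the bounds. For rectangular coefficients, no rule for choosing $S$ or $D$ in Theorem~\ref{th:old} can keep the condition number polynomial in $m$, $n$ and $\kappa(A,B)$. The best choice nevertheless has a bound that depends on $\kappa(A,B)$ alone, and the optimal such bound is $\exp(\kappa^{2+o(1)})$. We do not know whether the factor $\log\kappa$ in the exponent of the upper bound can be removed. The lower bound applies to the transformations of Theorem~\ref{th:old} and their variants~\eqref{eq:LW}; it does not restrict other methods for solving~\eqref{eq:T}.

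\begin{table}[hbtp]
\caption{Worst-case value of $\inf_S\cond(\cL_S)$ when $\kappa(A,B)\le\kappa$ and $\kappa\ge\kappa_0$. Both lower bounds already hold when $A$ has one more column than rows, and also when it has one fewer.}\label{tab}
\centering
\medskip
\begin{tabular}{l||c|c|c}
\hline
Coefficients & Lower bound & Upper bound & Reference\\
\hline\hline
square, any size & -- & $2\kappa^3$ & \eqref{eq:square}\\
at most $m$ rows, $4\le m\le\kappa$ & $\kappa^{cm}$ & $\kappa^{c'm}$ & Corollary~\ref{co:main}\\
any shape and size & $\exp(c\kappa^2)$ & $\exp(c'\kappa^2\log\kappa)$ & Corollary~\ref{co:main}\\
\hline
\end{tabular}
\end{table}

\end{document}
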